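# One rough perturbation gives a smooth extremal flow under nonregular mixed inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Lagrange problems with a compact control set and mixed time-state-control inequality constraints. The data are smooth in the state and the control, with bounded derivatives, and Hölder continuous in time. At each time and state, some control satisfies the constraints strictly. No rank, convexity or Legendre condition is imposed, so the maximized Hamiltonian may be discontinuous in the state. We exhibit one continuous function $W(t,u)$, depending only on the dimensions, such that adding any small nonzero multiple of $W$ to the cost, dynamics and constraints of any such problem has the following effects. The extremals form a $C^\infty$ flow, minimizers exist whenever the problem is feasible, and every strong minimum is an extremal. For fixed end-points, a Jacobi condition is sufficient for a normal extremal to be a strict strong minimum, and is also necessary if the extremal is nondegenerate. For reachable end-points outside a closed set of codimension at least one, the minimizer is unique and satisfies this condition, and the value function is $C^\infty$.

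**Keywords:** optimal control; nonregular mixed constraints; sufficiency; strong minima; measurable optimal controls; regularization by noise

**Mathematics Subject Classification:** 49K15, 49K40, 49J15

## 1. Introduction

In this paper we show that an explicit, uniformly small perturbation makes the field theory of Weierstrass and Jacobi available for control problems whose mixed inequality constraints satisfy no rank condition. The same perturbation serves for every problem in the class described in the abstract. It is continuous, but not Hölder continuous, in time.

Our starting point is the work of Sánchez Licea [19], in the tradition of Hestenes [12]. His sufficiency theorem for strong minima admits measurable optimal controls and needs no rank condition. It assumes an absolutely continuous adjoint, bounded multipliers, a piecewise constant set of active indices, and Weierstrass inequalities along all nearby admissible processes. This leaves a basic question. In such generality, can there be sufficient conditions which minimizers actually satisfy?

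There are two obstacles. First, without a rank condition the set of feasible controls can jump as the state varies. The necessary conditions, which go back to Dubovitskii and Milyutin, then involve measures or finitely additive multipliers; see [8], and [3, 16] for recent hypotheses giving better behaved multipliers. Second, the maximum principle need not define a flow even when there are no mixed constraints. Extremals can branch, and chattering can survive smooth perturbations [14]. Conjugate point and second order theories therefore commonly assume a smooth Hamiltonian [5, 6], independent gradients of the constraints [17], or finitely many regular arcs [1, 2].

The perturbation removes both obstacles. The Hamiltonian may remain discontinuous, but its integral along a curve depends smoothly on the curve. From this we construct fields of extremals, and from the fields we *deduce* existence and the maximum principle. The processes themselves are irregular. The adjoint can have a singular continuous part. When the control set is finite, the optimal control for almost every reachable end-point is discontinuous on a set of Hausdorff dimension one.

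The idea that an irregular path can regularize a differential equation comes from the theory of regularization by noise. We use the averaging viewpoint of Catellier and Gubinelli [7]. Galeati and Gubinelli [10] and Harang and Perkowski [11] obtained $C^\infty$ flows from random or prevalent additive perturbations. In those works the perturbation translates the argument of the vector field, so derivatives can be moved onto its distribution. The same holds for the smoothing of a maximum by a random linear term [4]. Our perturbation does not depend on the state and acts inside a constrained nonlinear maximization. The main new tool is Lemma 3.1. It states that, after a random polynomial of high enough degree is added, the probability that a system of inequalities is solvable on an arbitrary compact set has any prescribed smoothness. Along the way we prove that reachable sets are convex for short times, a property known under strong convexity hypotheses since Pliś [18].

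Section 2 contains the four theorems and two examples. The theorems are proved, in order, in Sections 3–6.

## 2. The problem and the main results

Let $T:=[0,1]$ and let $U\subset\mathbf R^m$ be nonempty and compact. Let $\bar L,\bar f,\bar\varphi$ map $T\times\mathbf R^n\times\mathbf R^m$ to $\mathbf R,\mathbf R^n,\mathbf R^r$, respectively, where $r\ge0$. Inequalities for vectors are understood componentwise. We assume throughout:

**(H1)** The data are $C^\infty$ in $(x,u)$. For some $\beta\in(0,1]$, each derivative in $(x,u)$ of order $\ge 0$ is bounded and uniformly $\beta$-Hölder in $t$ on $T\times\mathbf R^n\times B$, for every ball $B$.

**(H2)** There is $\sigma_0>0$ such that for each $(t,x)$ some $u\in U$ satisfies $\bar\varphi(t,x,u)\le-2\sigma_0$.

Hypothesis (H2) excludes pure state constraints. It says nothing about the gradients of active constraints. If $\bar f$ grows at most linearly in $x$, then for a given initial point it suffices to have (H1) and (H2) for $x$ in bounded sets. Indeed, one can replace $x$ in the data by a smooth compactly supported map which is the identity on a ball containing all trajectories.

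Let $P_0,P_1,\dots$ enumerate the maps $\mathbf R^m\to\mathbf R^{1+n+r}$ which have one component equal to a monomial $u^\kappa/\kappa!$ and all other components zero. Let $\nu(j)$ be the exponent of $2$ in the integer $j$. Define

$$W(t,u):=\sum_{j=1}^\infty \frac{\cos(\omega_jt)}{j^2}\,P_{\nu(j)}(u),\qquad \omega_j:=2^{j^2}. \tag{1}$$

The partial derivatives of all the $P_i$ have a common bound on each ball. Hence the series converges locally uniformly together with all its $u$-derivatives.

Fix **any** $\epsilon\neq0$ with $|\epsilon|\sup_{T\times U}|W|\le\sigma_0$. If $r=0$, every $\epsilon\ne0$ is allowed. Set

$$(L,f,\varphi):=(\bar L,\bar f,\bar\varphi)+\epsilon W,\qquad U(t,x):=\{u\in U\mid\varphi(t,x,u)\le0\}.$$

A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, such that

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t,x(t))\qquad\text{(a.e.)}.$$

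Controls which agree almost everywhere are identified. Given $\xi_0\in\mathbf R^n$ and a closed convex set $\mathcal S\subset\mathbf R^n$, problem (P) is to minimize

$$I(x,u):=\int_0^1L(t,x(t),u(t))\,dt$$

over the *admissible* processes, those with $x(0)=\xi_0$ and $x(1)\in\mathcal S$. Isoperimetric equalities and inequalities are included by counting their integrals among the states.

We use the following definitions.

• With $\|x\|:=\sup_T|x(t)|$, an admissible $(x_0,u_0)$ is a *strong minimum* if it minimizes $I$ among the admissible processes with $\|x-x_0\|$ less than some positive number.

• For $(\lambda,p)\in\mathbf R\times\mathbf R^n$, the *maximized Hamiltonian* is

$$H(t,x,\lambda,p):=\max_{u\in U(t,x)}\{p\cdot f(t,x,u)-\lambda L(t,x,u)\}.$$

• An *extremal* consists of a process $(x,u)$, a constant $\lambda$ and a $\frac12$-Hölder function $p$, with $(\lambda,p(t))\ne0$ for all $t$. The control must attain $H(t,x(t),\lambda,p(t))$ a.e., and for all $s<s'$,

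$$p(s')-p(s)=-\nabla_\xi\Big|_{\xi=0}\int_s^{s'}H(t,x(t)+\xi,\lambda,p(t))\,dt. \tag{2}$$

This is the adjoint equation with the integration performed before the differentiation. The extremal is *normal* if $\lambda=1$.

**Theorem 2.1** *Assume (H1), (H2), and let $\epsilon$ be as above.*

(i) *If $x,p$ are $\frac12$-Hölder and $(\lambda,p(t))$ never vanishes, the integral in (2) is a $C^\infty$ function of $\xi$.*

(ii) *For each $s\in T$ and each $(a,\lambda,q)$ with $(\lambda,q)\ne0$, exactly one extremal on $T$ with this $\lambda$ satisfies $x(s)=a$, $p(s)=q$. The quantities $x(t)$, $p(t)$ and $I$ are $C^\infty$ functions of $(a,\lambda,q)$, and*

$$\lambda\,dI=p(1)\cdot dx(1)-p(0)\cdot dx(0). \tag{3}$$

(iii) *The adjoint $p$ has bounded variation and is Hölder continuous with every exponent less than one.*

**Theorem 2.2** *Under the same assumptions:*

(i) *There is $\tau>0$ such that, if $0\le s'-s\le\tau$, the pairs $(\int_s^{s'}L\,dt,\;x(s'))$ given by the processes with $x(s)=a$ form a compact convex set. Its support function is $C^\infty$ jointly in $a$ and the nonzero covector.*

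(ii) *If (P) has an admissible process, it has a minimizer.*

(iii) *Every strong minimum is an extremal with $\lambda\ge0$ and $p(1)\cdot(b-x(1))\ge0$ for all $b\in\mathcal S$.*

Write $x(t;a,q)$ for the trajectory of the normal extremal with $x(0)=a$ and $p(0)=q$. This extremal is *nondegenerate* if $\partial_qx(1;a,q)$ is invertible.

**Theorem 2.3** *Under the same assumptions, let $\mathcal S=\{\xi_1\}$, and let $(x_0,u_0)$ be an admissible normal extremal with $p(0)=q_0$. Consider these statements.*

a. *$(x_0,u_0)$ is a strong minimum.*

b. *There are $\theta_1,\theta_2>0$ such that every admissible process with $\|x-x_0\|<\theta_1$ satisfies*

$$I(x,u)\ge I(x_0,u_0)+\theta_2\big(\|x-x_0\|^2+\|u-u_0\|_{L^1}^4\big). \tag{4}$$

c. *(Jacobi condition.) For some symmetric matrix $Q$, the matrix $\partial_ax(t;\xi_0,q_0)+\partial_qx(t;\xi_0,q_0)Q$ is invertible for all $t\in T$.*

*Then* (c)$\Rightarrow$(b)$\Rightarrow$(a). *If the extremal is nondegenerate, the three statements are equivalent. If $\bar\varphi$ does not depend on $x$, the exponent $4$ in (4) can be replaced by $2$.*

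**Theorem 2.4** *Under the same assumptions, let $\mathcal R$ be the set of points $x(1)$ reached from $\xi_0$. It is compact, and it is the closure of its interior unless only one process starts at $\xi_0$. There is a closed set $Z\subset\mathbf R^n$, of Hausdorff dimension at most $n-1$, such that $\mathcal R\setminus Z$ is open and the following holds for $\mathcal S=\{\xi_1\}$ with $\xi_1\in\mathcal R\setminus Z$.*

(i) *Problem (P) has a unique minimizer $(x_0,u_0)$. It is a nondegenerate normal extremal satisfying the Jacobi condition, and for some $\theta_2>0$ inequality (4) holds for all admissible processes.*

(ii) *The minimum value is a $C^\infty$ function of $\xi_1$.*

(iii) *If $U$ is finite, the discontinuities of every representative of $u_0$ form a set of Hausdorff dimension one.*

The first example shows that $W$ cannot be replaced by a function of class $C^1$ in time. The second shows that the adjoint need not be absolutely continuous.

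**Example 2.5** Take $n=m=1$, $r=0$, $U=\{-1,1\}$, $\bar f=u$ and $\bar L=tu$. Without perturbation, $p\equiv q$ and

$$x(1;0,q)=\int_0^1\operatorname{sign}(q-t)\,dt,$$

which has corners at $q=0$ and $q=1$. After a perturbation that is independent of $x$ and small in $C^1$, the switching time still leaves $T$ with nonzero speed as $q$ varies. The corners therefore persist.

**Example 2.6** Take $n=m=r=1$, $U=\{0,1\}$, $\mathcal S=\mathbf R$ and

$$\bar f=2u,\qquad\bar L=-2u,\qquad\bar\varphi=u(x-t)+u-1,$$

with $x$ cut off outside $[-5,5]$. Let $|\xi_0|\le\frac12$ and let $\epsilon$ be small. Put $h_u:=pf-L$ for $u=0,1$, and let $w(t)$ be the last component of $W(t,1)$. Then

$$H=h_0+(h_1-h_0)^+\,\mathbf 1\{x-t+\epsilon w(t)\le0\},$$

which is discontinuous in $x$. A minimizer exists, and it is a normal extremal with $p(1)=0$.

By (2), $p$ is locally constant outside the closed set where $x(t)-t+\epsilon w(t)=0$. On any interval where $|p|<\frac12$ we have $h_1>h_0$, so this set is null there by Theorem 2.1(i). Thus, if $p$ is absolutely continuous, then $p\equiv0$. In that case $u=1$ whenever this value is allowed, so $x(1)=1+O(\epsilon)$ and $I=\xi_0-1+O(\epsilon)$.

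This cannot happen for every $\xi_0\in[-\frac12,\frac12]$, because (3) would make $I$ independent of $\xi_0$. Hence, for some $\xi_0$, the adjoint of every minimizer has a nonzero singular continuous part.

## 3. Proof of Theorem 2.1

The proof rests on three lemmas. Fix a closed ball $B\supset U$. The letter $C$ denotes constants which may change from line to line and may depend on $\epsilon$.

For $g\in C(B;\mathbf R^d)$, put $\chi(g):=1$ if $g(u)\le0$ for some $u\in U$, and $\chi(g):=0$ otherwise.

**Lemma 3.1** *Let $k\ge1$ and $R>0$, and let $\mathcal P$ be the space of $\mathbf R^d$-valued polynomials in $u$ of degree at most $2k$. There are $\ell$ and $C$ with the following property. If $\rho\in C^k(\mathcal P)$ is supported in $\{|w|\le R\}$, then*

$$\bar\chi(g):=\int_{\mathcal P}\chi(g+w)\rho(w)\,dw$$

*is of class $C^{k-1}$ on $C^\ell(B;\mathbf R^d)$. Its derivatives of order less than $k$ are bounded by $C\|\rho\|_{C^k}$ and are Lipschitz with the same constant.*

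*Proof.* Let $U'\subset U$ be finite and let $\theta\colon\mathbf R\to[0,1]$ be smooth and nonincreasing. Set

$$A(g):=\prod_{u\in U'}\Big(1-\prod_{\alpha=1}^d\theta(g_\alpha(u))\Big).$$

Write $\partial_{u,\alpha}$ for differentiation with respect to the variable $g_\alpha(u)$. Different points of $U'$ occur in different factors, and $\theta'\le0$. Therefore

$$\partial_{u_1,\alpha_1}\cdots\partial_{u_l,\alpha_l}A\ge0\qquad\text{if }u_1,\dots,u_l\text{ are distinct}. \tag{5}$$

For $l\le k$, indices $\alpha_1,\dots,\alpha_l$ and a function $K$ on $B^l$, define

$$\mathcal J_l(\rho,K):=\sum_{u_1,\dots,u_l\in U'}K(u_1,\dots,u_l)\int(\partial_{u_1,\alpha_1}\cdots\partial_{u_l,\alpha_l}A)(g+w)\,\rho(w)\,dw.$$

Put $\ell_0:=0$ and $\ell_l:=\ell_{l-1}+l(l-1)$. We prove by induction on $l$, for all $R$ at once, that

$$|\mathcal J_l(\rho,K)|\le C\|\rho\|_{C^l}\|K\|_{C^{\ell_l}}, \tag{6}$$

with $C$ independent of $U'$, $\theta$ and $g$. The case $l=0$ follows from $0\le A\le1$.

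Suppose first that $K=u_a^\kappa K'$, where $|\kappa|\le2k$ and $K'$ does not depend on $u_a$. The operator $\sum_{u_a}u_a^\kappa\partial_{u_a,\alpha_a}$ acts as differentiation with respect to the coefficient of $u^\kappa$ in $w_{\alpha_a}$. Integration by parts in this coefficient gives

$$\mathcal J_l(\rho,K)=-\mathcal J_{l-1}(\partial\rho,K').$$

The induction hypothesis thus controls every kernel which is a polynomial of degree at most $2k$ in one of its arguments.

A general kernel is expanded as in Kergin interpolation [13]. For $a\ne b$, the fundamental theorem of calculus gives

$$K=K|_{u_a=u_b}+\sum_{c=1}^m(u_a-u_b)_c\,K_c,$$

where the $K_c$ are controlled with the loss of one derivative. Apply this identity repeatedly to the new factors $K_c$. First take $a=l$ with $b=1,1,2,2,\dots,l-1,l-1$. Then take $a=l-1$ with $b=1,1,\dots,l-2,l-2$, and continue down to $a=2$. There are $l(l-1)$ steps.

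Each term split off is a product of the linear factors collected so far and a function independent of the current $u_a$. It is therefore a polynomial of degree at most $2(l-1)$ in $u_a$, with coefficients bounded in $C^{\ell_{l-1}}$ by $C\|K\|_{C^{\ell_l}}$. Such terms satisfy (6). The final remainder $K^*$ satisfies

$$|K^*|\le C\|K\|_{C^{\ell_l}}\,\Delta,\qquad\Delta:=\prod_{b<a}|u_a-u_b|^2,$$

where $\Delta=1$ if $l=1$. Only tuples of distinct points contribute to $\mathcal J_l(\rho,K^*)$. Let $\tilde\rho\ge0$ be a fixed smooth cutoff equal to one on $\{|w|\le R\}$. By (5),

$$|\mathcal J_l(\rho,K^*)|\le C\|K\|_{C^{\ell_l}}\|\rho\|_\infty\,\mathcal J_l(\tilde\rho,\Delta).$$

Since $\Delta$ is itself a polynomial of degree $2(l-1)$ in $u_1$, the last factor is bounded. This proves (6).

Taking product kernels in (6), we see that $g\mapsto\int(1-A(g+w))\rho(w)\,dw$ has derivatives up to order $k$ bounded by $C\|\rho\|_{C^k}$ on $C^{\ell_k}$. Let $\theta$ decrease to the indicator of $(-\infty,0]$, and then let $U'$ increase to a dense subset of $U$. Then $1-A(g+w)$ tends to $\chi(g+w)$ unless

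$$\min_{u\in U}\max_\alpha\,(g_\alpha+w_\alpha)(u)=0.$$

These exceptional $w$ form a null set, since each line parallel to the constant polynomial $(1,\dots,1)$ contains only one of them. Hence the integrals converge pointwise to $\bar\chi$. Derivatives of order less than $k$ are uniformly approximated by difference quotients, so they also converge on each tuple of directions. Their bounds and Taylor estimates pass to the limit. □

From now on the cost is treated as a state. Put

$$N:=n+1,\qquad y=(y^0,x),\qquad\pi=(-\lambda,p),\qquad F=(L,f),\qquad\bar F=(\bar L,\bar f).$$

An *extended trajectory* of a process is a curve $y=(y^0,x)$ with $\dot y=F(t,x,u)$. Let $e(u):=(u,|u|^2)$, and let $\Omega$ be the set of $\zeta=(y,\pi,v,\sigma)$ with $\pi\ne0$, $v\in\mathbf R^{m+1}$, $|v|<1$ and $|\sigma|<\sigma_0$. We extend $H$ to $T\times\Omega$ by

$$H(t,\zeta):=\max\{\pi\cdot F(t,x,u)+|\pi|\,v\cdot e(u)\mid u\in U,\ \varphi(t,x,u)\le\sigma\}.$$

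The feasible set is nonempty by (H2), and $H$ is upper semicontinuous. When $v$ and $\sigma$ are omitted, they are zero. A family of curves in $\Omega$ is called *bounded* if $|\pi|$, $1/|\pi|$ and the $\frac12$-Hölder seminorms are bounded on it.

**Lemma 3.2** *There are functions $H_j(t,\zeta)$, with continuous $\zeta$-derivatives of all orders, independent of $y^0$ and positively homogeneous of degree one in $\pi$, with the following properties. For an interval $J\subset T$, a point $s\in J$ and a multi-index $\mu$, put*

$$\Lambda_j^\mu(\zeta)(s'):=\int_s^{s'}\partial_\zeta^\mu H_j(t,\zeta(t))\,dt.$$

*For each $\gamma\in(0,1)$ these are $C^\infty$ maps from $C^{1/2}(J;\Omega)$ to $C^\gamma(J)$. On bounded families, they and their Fréchet derivatives of each order are bounded independently of $j$ and $J$, and converge uniformly as $j\to\infty$. The limits $\Lambda^\mu$ are therefore $C^\infty$. Moreover,*

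$$\Lambda^0(\zeta)(s')=\int_s^{s'}H(t,\zeta(t))\,dt.$$

*Proof.* **Step 1: construction.** Choose $c_0>\sup|F|+\sup|e|$, the suprema being taken with $u\in U$. For $D=(D',D'')\in C(B;\mathbf R^N\times\mathbf R^r)$, set

$$M(D,\pi):=|\pi|\Big(-c_0+\int_{-c_0}^{c_0}\chi\big(c|\pi|-\pi\cdot D',\,D''\big)\,dc\Big).$$

This is the maximum of $\pi\cdot D'$ on $\{u\in U\mid D''(u)\le0\}$, truncated to $[-c_0|\pi|,c_0|\pi|]$, with $\max\emptyset=-\infty$. Thus $H(t,\zeta)=M(\bar D(t,\zeta)+\epsilon W(t,\cdot),\pi)$, where

$$\bar D(t,\zeta):=\Big(\bar F(t,x,\cdot)+\frac{\pi}{|\pi|}\,\big(v\cdot e(\cdot)\big),\ \bar\varphi(t,x,\cdot)-\sigma\Big).$$

Let $W_j$ be the $j$th partial sum of (1). With independent phases $\vartheta_i$, uniformly distributed on $[0,2\pi]$, define

$$\Xi_j:=\sum_{i>j}\frac{\cos\vartheta_i}{i^2}P_{\nu(i)},\qquad M_j(D,\pi):=\mathbb E\,M(D+\epsilon\Xi_j,\pi),$$

$$H_j(t,\zeta):=M_j\big(\bar D(t,\zeta)+\epsilon W_j(t,\cdot),\pi\big).$$

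We claim that for each $k$ there is $\ell$ such that $M_j$ is $C^{k-1}$ in $(D,\pi)\in C^\ell\times(\mathbf R^N\setminus\{0\})$, with derivatives $O(j^{2k})$ wherever $\|D\|_{C^\ell}$, $|\pi|$ and $1/|\pi|$ are bounded.

Work in a region where one coordinate satisfies $|\pi_a|>|\pi|/(2\sqrt N)$. Consider the finitely many $P_l$ of degree at most $2k$ which belong to the $a$th component of $D'$ or to a component of $D''$. For each of them, the indices $i>j$ with $\nu(i)=l$ form an arithmetic progression of step $2^{l+1}$. Select the first $2k+4$. The corresponding ratios $c_i=j^2/i^2$ lie in a compact subset of $(0,1]$ independent of $j$.

The characteristic function of $\cos\vartheta$ is the Bessel function $J_0(\xi)=O(|\xi|^{-1/2})$. Hence that of the selected sum $\sum c_i\cos\vartheta_i$ is $O(|\xi|^{-k-2})$. The sum therefore has a $C^k$ density, with norm and support bounded independently of $j$. Consequently

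$$\Xi_j=j^{-2}w+\Xi',$$

where the polynomial $w$ has a density as in Lemma 3.1 in the $1+r$ selected components, and $\Xi'$ is independent of $w$ and bounded in each $C^\ell$.

Multiplying components of $g$ by positive numbers does not change $\chi(g)$. Condition on $\Xi'$, divide the first argument of $\chi$ by $|\pi_a|$, and divide all its arguments by $|\epsilon|j^{-2}$. Lemma 3.1 and the chain rule now prove the claim.

**Step 2: convergence.** Put

$$\Gamma_j(t,\vartheta,\zeta):=M_{j+1}\Big(\bar D(t,\zeta)+\epsilon W_j(t,\cdot)+\frac{\epsilon\cos\vartheta}{(j+1)^2}P_{\nu(j+1)},\ \pi\Big)-H_j(t,\zeta).$$

This function has mean zero in $\vartheta$, and $H_{j+1}(t,\zeta)-H_j(t,\zeta)=\Gamma_j(t,\omega_{j+1}t,\zeta)$. For $\zeta$ in a bounded family and $\eta_1,\dots,\eta_l$ in the unit ball of $C^{1/2}$, let

$$\Theta(t,\vartheta):=D_\zeta^l\,\partial_\zeta^\mu\Gamma_j(t,\vartheta,\zeta(t))[\eta_1(t),\dots,\eta_l(t)].$$

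The map $t\mapsto W_j(t,\cdot)\in C^\ell$ has Lipschitz constant $O(\omega_j)$. By Step 1 and (H1), there is an exponent $b=b(l,\mu)$ such that $|\Theta|\le Cj^b$ and

$$|\Theta(t,\vartheta)-\Theta(t',\vartheta)|\le Cj^b\big(|t-t'|^\beta+|t-t'|^{1/2}+\omega_j|t-t'|\big).$$

Over one period of $\cos(\omega_{j+1}t)$, the right side is at most $Cj^b2^{-j}$. Divide an interval of length $h$ into complete periods and one shorter piece, and freeze the first argument of $\Theta$ on each period. Since $\Theta$ has mean zero, the integral over that interval satisfies

$$\Big|\int\Theta(t,\omega_{j+1}t)\,dt\Big|\le Cj^b\big(2^{-j}h+\min\{h,\omega_{j+1}^{-1}\}\big)\le C_\gamma2^{-j/2}h^\gamma.$$

These bounds are summable in $j$. Each $\Lambda^\mu_j$ is smooth with bounded derivatives on bounded families, by Step 1. The asserted bounds and convergence follow.

**Step 3: identification.** We have $|W_j+\Xi_j-W|\le C/j$ on $T\times U$. Thus, for small $\delta>0$ and all large $j$,

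$$H_j(t,y,\pi,v,\sigma-\delta)-\delta|\pi|\le H(t,y,\pi,v,\sigma)\le H_j(t,y,\pi,v,\sigma+\delta)+\delta|\pi|.$$

Integrate along $\zeta$, let $j\to\infty$, and then let $\delta\to0$, using the continuity of $\Lambda^0$. □

It follows that $\Lambda^\mu$ is obtained by differentiating $\int H\,dt$ with respect to constant shifts of the curve. We write $\Lambda^y,\Lambda^\pi,\Lambda^\sigma,\Lambda^{\pi\pi}$ for the corresponding derivatives.

**Lemma 3.3** *Let $z=(y,\pi)$ be a $\frac12$-Hölder curve on $J$ with $\pi(t)\neq0$, and let $0\le\sigma\le\sigma_0/2$. Let $\hat u(t)$ be a measurable selection of maximizers in $H(t,z(t),0,\sigma)$.*

a. *$\Lambda^\pi(z,0,\sigma)(s')=\int_s^{s'}F(t,x,\hat u)\,dt$.*

b. *There is $c>0$, independent of $\sigma$, such that every measurable $u\colon J\to U$ with $\varphi(t,x(t),u(t))\le\sigma$ a.e. satisfies*

$$\int_J\{H(t,z,0,\sigma)-\pi\cdot F(t,x,u)\}\,dt\ge c\,\|u-\hat u\|_{L^1}^2.$$

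*In particular, $\hat u$ is unique.*

*Proof.* Such a selection exists because the maximizers form a Borel set with nonempty compact sections. For a small constant vector $q$, the integral of

$$H(t,y,\pi+q,0,\sigma)-H(t,y,\pi,0,\sigma)-q\cdot F(t,x,\hat u)$$

over any subinterval is smooth in $q$, nonnegative, and zero at $q=0$. Its gradient at zero vanishes, which is (a).

In the same way,

$$R_v(t):=H(t,z,v,\sigma)-H(t,z,0,\sigma)-|\pi|\,v\cdot e(\hat u)$$

is nonnegative and satisfies $\int_JR_v\,dt\le C|v|^2$. The integrand in (b) is at least $|\pi|\,v\cdot(e(u)-e(\hat u))-R_v$.

For $0\le b<1$, let $v$ range over $\pm b$ times the first $m$ coordinate vectors. At each time choose the $v$ maximizing the first term, and bound $R_v$ by the sum of all $2m$ remainders. The integral in (b) is then at least $c'b\|u-\hat u\|_{L^1}-Cb^2$, with $c'>0$. Since $U$ is bounded, we may take $b$ to be a small fixed multiple of $\|u-\hat u\|_{L^1}$. □

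*Proof of Theorem 2.1.* Part (i) is contained in Lemma 3.2. By Lemma 3.3, extremals, with their extended trajectories, correspond exactly to $\frac12$-Hölder solutions $z=(y,\pi)$ of

$$z=z(s)+\big(\Lambda^\pi(z),-\Lambda^y(z)\big), \tag{7}$$

and $z$ determines the control.

Let $|\pi(s)|$ be close to one and let $J$ be short. Consider the curves $z-z(s)$ on $J$ which vanish at $s$ and have $\frac12$-Hölder seminorm at most one. By Lemma 3.2 with $\gamma=\frac34$, the integral term in (7) and each of its derivatives have norm $O(|J|^{1/4})$ as maps into $C^{1/2}$. The same holds with $\Lambda_j$ in place of $\Lambda$, uniformly in $j$.

For $|J|$ below a fixed length, all these equations are therefore uniform contractions. Their solutions depend smoothly on $z(s)$, with values in $C^{1/2}(J)$, and converge with all derivatives as $j\to\infty$. Every $\frac12$-Hölder solution of (7) is $\frac34$-Hölder, so on small intervals it lies in the set considered. This gives uniqueness. Homogeneity in $\pi$ allows us to repeat the construction with the same step length until $T$ is covered.

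We obtain a flow $\Phi_{s,t}$ of $C^\infty$ diffeomorphisms of $\mathbf R^N\times(\mathbf R^N\setminus\{0\})$. Where $|\pi|$ and $1/|\pi|$ are bounded, the Hamiltonian flows $\Phi^j$ of the $H_j$ satisfy, for every $\mu$,

$$\partial^\mu\Phi^j_{s,t}\to\partial^\mu\Phi_{s,t}\ \text{ uniformly},\qquad|\partial^\mu\Phi^j_{s,t}-\partial^\mu\Phi^j_{s,t'}|\le C_\mu|t-t'|^{1/2}. \tag{8}$$

The flow of a Hamiltonian that is homogeneous of degree one preserves the form $\pi\cdot dy$. Hence so does $\Phi$. This proves (ii), and gives the analogue of (3) on every subinterval.

The Hölder property in (iii) follows from (7) and Lemma 3.2. Along an extremal, for small $\xi$,

$$H(t,y+\xi,\pi,0,0)\le H(t,y,\pi,0,C|\xi|)+C|\xi|.$$

Integrating and differentiating at $\xi=0$ bounds the absolute increments of $p$ by the increments of $C(\Lambda^\sigma(z)(t)+t)$. This continuous function is nondecreasing, so $p$ has bounded variation. □

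## 4. Proof of Theorem 2.2

We begin with the basic inequality of field theory, and then reduce (P) exactly to a finite-dimensional problem.

**Lemma 4.1** *Let $\psi$ be smooth on an open subset of $\mathbf R^N$, with $\nabla\psi\ne0$. Fix $s\in T$ and put $(Y(t,a),\Pi(t,a)):=\Phi_{s,t}(a,\nabla\psi(a))$. Suppose that an extended trajectory has the form $y(t)=Y(t,a(t))$ on an interval, where $a(\cdot)$ is continuous and $\partial_aY(t,a(t))$ is invertible. Then $\psi(a(t))$ is nonincreasing.*

*Proof.* The assertion is local in time. Define $Y^j,\Pi^j$ from $\Phi^j$. By (8) and the inverse function theorem, on a small interval and for large $j$ we can write $y(t)=Y^j(t,a_j(t))$, with $a_j\to a$ uniformly. Each $a_j$ is Lipschitz. The curves $\pi_j(t):=\Pi^j(t,a_j(t))$ are bounded in $C^{1/2}$ and bounded away from zero.

Preservation of $\pi\cdot dy$ gives $\Pi^j\partial_aY^j=\nabla\psi$. Euler's identity then yields, a.e.,

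$$\frac d{dt}\psi(a_j)=\pi_j\cdot\big(\dot y-\partial_\pi H_j(t,y,\pi_j)\big)\le H(t,y,\pi_j)-H_j(t,y,\pi_j).$$

By Lemma 3.2, the integral of the right side over any subinterval tends to zero. □

Let $\mathcal K_{s,s'}(y)$ be the set of values at $s'$ of the extended trajectories starting from $y$ at time $s$. Let $G_{s,s'}(y,\pi)$ be its support function. By (8), we can choose $\tau>0$ such that $\Phi_{s',s}-\mathrm{id}$ and its differential have norm at most $\frac12$ when $|\pi|=1$ and $|s'-s|\le\tau$.

For $s\le s'\le s+\tau$ and $\pi\ne0$, the $y$-component of $\Phi_{s',s}(\cdot,\pi)$ is then a diffeomorphism of $\mathbf R^N$. Denote its inverse by $\Psi_{s,s'}(\cdot,\pi)$. Thus $\Psi_{s,s'}(y,\pi)$ is the final point of the extremal with initial point $y$ and final covector $\pi$. It is smooth in $(y,\pi)$ and jointly continuous in $(s,y,\pi)$.

**Lemma 4.2** *For $s\le s'\le s+\tau$ and $\pi\neq0$, omitting the time subscripts:*

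a. *$G=\pi\cdot\Psi$. The initial covector of the extremal just described is $\partial_yG=\pi\,\partial_y\Psi$, and $|\partial_yG|\ge|\pi|/2$.*

b. *That extremal is the only process from $y$ which maximizes $\pi\cdot y(s')$.*

c. *$\mathcal K(y)$ is compact and convex.*

*Proof.* Apply Lemma 4.1 with $\psi(a)=\pi\cdot a$ prescribed at time $s'$ and with $a(t)=\Psi_{t,s'}(y(t),\pi)$. It gives $\pi\cdot y(s')\le\pi\cdot\Psi_{s,s'}(y,\pi)$ for every process from $y$, and the extremal attains equality. The rest of (a) follows from the preservation of $\pi\cdot dy$ and the choice of $\tau$.

Since $G$ is differentiable in $\pi$, the point $\Psi(y,\pi)$ is the only maximizer of $\pi$ on the closed convex hull of $\mathcal K(y)$. If a process maximizes $\pi\cdot y(s')$, so does its restriction to each $[t,s']$. Hence $y(s')=\Psi_{t,s'}(y(t),\pi)$ for all $t$, so its extended trajectory is that of the extremal. Its control therefore attains $H$ along that extremal, and Lemma 3.3 proves (b).

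For (c), let $b$ belong to the closed convex hull of the bounded set $\mathcal K_{s,s'}(y)$. Take any extended trajectory $y(\cdot)$ from $y$, for instance an extremal. The continuous function

$$t\mapsto\min_{|\pi|=1}\{G_{t,s'}(y(t),\pi)-\pi\cdot b\}$$

is nonnegative at $s$ and equals $-|y(s')-b|$ at $s'$. It therefore has a zero $t$. Then $b$ belongs to the closed convex hull of $\mathcal K_{t,s'}(y(t))$ and maximizes some $\pi\ne0$ there. Thus $b=\Psi_{t,s'}(y(t),\pi)$. We reach $b$ by following $y(\cdot)$ until time $t$ and an extremal afterwards. □

Fix a partition $0=t_0<\dots<t_k=1$ of mesh at most $\tau$. Write $\mathcal K_i,G_i,\Psi_i$ for the objects belonging to $[t_i,t_{i+1}]$. A *chain* is a sequence of points $y_i=(y_i^0,x_i)$ with $y_0^0=0$ and $y_{i+1}\in\mathcal K_i(y_i)$. Its *cost* is $y_k^0$.

Chains are exactly the values at the nodes of extended trajectories with $y^0(0)=0$. By Lemma 4.2 they form a closed set, and those with initial point in a compact set form a compact set. Nonzero covectors $\pi_i$ are the values at the nodes of an extremal through a chain if and only if

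$$y_{i+1}=\Psi_i(y_i,\pi_{i+1}),\qquad\pi_i=\partial_yG_i(y_i,\pi_{i+1})\qquad(0\le i<k). \tag{9}$$

**Lemma 4.3** *Suppose that a chain $\bar y$ locally minimizes the cost among the chains with the same initial point and with $x_k\in\mathcal S$. Then the only process through $\bar y$ is an extremal satisfying the conditions in Theorem 2.2(iii).*

*Proof.* Among the chains with the same initial point in a small closed neighborhood of $\bar y$, minimize

$$y_k^0+\varrho\operatorname{dist}(x_k,\mathcal S)^2+\sum_{i=1}^k|y_i-\bar y_i|^2.$$

By compactness and the local minimality of $\bar y$, the minimizers $(y_i)$ tend to $\bar y$ as $\varrho\to\infty$. Define, backwards in $i$,

$$g_k(y):=y^0+\varrho\operatorname{dist}(x,\mathcal S)^2+|y-\bar y_k|^2,$$

$$\pi_{i+1}:=-\nabla g_{i+1}(y_{i+1}),\qquad g_i(y):=|y-\bar y_i|^2+g_{i+1}(\Psi_i(y,\pi_{i+1})).$$

For large $\varrho$ we have $|\pi_k|\ge\frac12$. Suppose that $\pi_{i+1}\neq0$ and that the first relation in (9) holds for all indices greater than $i$. Varying $y_{i+1}$ and continuing by the maps $\Psi_l(\cdot,\pi_{l+1})$ shows that $y_{i+1}$ locally minimizes $g_{i+1}$ on the convex set $\mathcal K_i(y_i)$. Hence it maximizes $\pi_{i+1}$ on this set, and $y_{i+1}=\Psi_i(y_i,\pi_{i+1})$. It follows that

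$$\pi_i=\partial_yG_i(y_i,\pi_{i+1})-2(y_i-\bar y_i).$$

Thus $|\pi_i|\ge\frac12|\pi_{i+1}|-o(1)$, and the induction continues for large $\varrho$.

Divide the covectors by $|\pi_k|$ and pass to a convergent subsequence. We obtain nonzero covectors satisfying (9) for $\bar y$. The form of $\nabla g_k$ gives $\lambda\ge0$ and shows that $-p(1)$ is an outer normal to $\mathcal S$. Lemma 4.2(b) identifies the process. □

*Proof of Theorem 2.2.* Part (i) is contained in Lemma 4.2, and (ii) follows from the compactness of the set of admissible chains. Since $f$ is bounded, two trajectories which are close at the nodes of a fine partition are uniformly close. For a sufficiently fine partition, the chain of a strong minimum is therefore a local minimizer, and Lemma 4.3 gives (iii). □

## 5. Proof of Theorem 2.3

Write $I_0:=I(x_0,u_0)$, and let $z_0=(y,\pi)$, with $\pi=(-1,p_0)$, be the given extremal. The implication (b)$\Rightarrow$(a) is immediate.

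*Proof that* (c) *implies* (b). For $\eta\in\mathbf R^n$, put

$$\psi_\eta(a):=(q_0+\eta)\cdot(a-\xi_0)+\tfrac12(a-\xi_0)\cdot Q(a-\xi_0).$$

By (c) and (8), the equation $x(t;a,\nabla\psi_\eta(a))=x$ has a unique solution $a=a(t,x,\eta)$ near $\xi_0$ when $|\eta|$ and $|x-x_0(t)|$ are small, uniformly in $t$. This solution is continuous, and is smooth in $(x,\eta)$ with bounded derivatives.

Let $S(t,x,\eta)$ be $\psi_\eta(a)$ plus the cost of this extremal on $[0,t]$. Formula (3) on $[0,t]$ gives $\partial_\eta S=a-\xi_0$. Also $S(0,\xi_0,\eta)=0$ and $S(1,\xi_1,0)=I_0$.

Let $(x,u)$ be admissible, with $\delta:=\|x-x_0\|$ small. Lemma 4.1, applied to the function $\psi_\eta(a)-a^0$ on $\mathbf R^N$, shows that $S(t,x(t),\eta)-\int_0^tL$ is nonincreasing. Use this with $\eta$ on $[0,t]$ and with $0$ on $[t,1]$. We get

$$I(x,u)-I_0\ge S(t,x(t),\eta)-S(t,x(t),0)\ge\eta\cdot\big(a(t,x(t),0)-\xi_0\big)-C|\eta|^2.$$

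Take $\eta$ to be a small fixed multiple of $a(t,x(t),0)-\xi_0$. Since $|x(t)-x_0(t)|\le C|a(t,x(t),0)-\xi_0|$ and $t$ is arbitrary,

$$\delta^2\le C\,(I(x,u)-I_0). \tag{10}$$

We turn to the control. Both $u$ and $u_0$ satisfy $\varphi(t,x_0(t),\cdot)\le\sigma$ with $\sigma=C\delta$. By Lemma 3.2, relaxing the constraints to this level changes $\int H(t,z_0)\,dt$ by $O(\delta)$. Integration by parts gives

$$\begin{aligned}\int_0^1\pi\cdot\{F(t,x_0,u_0)-F(t,x_0,u)\}\,dt={}&I(x,u)-I_0+\int_0^1(x-x_0)\cdot dp_0\\&+\int_0^1\pi\cdot\{F(t,x,u)-F(t,x_0,u)\}\,dt.\end{aligned} \tag{11}$$

The last two terms are $O(\delta)$, since $p_0$ has bounded variation and $F$ is Lipschitz in $x$. Apply Lemma 3.3(b) at level $\sigma$ to both $u$ and $u_0$. The triangle inequality yields

$$\|u-u_0\|_{L^1}^2\le C\,(I(x,u)-I_0+\delta).$$

Squaring, and using (10) and the boundedness of $I$, we obtain (4).

Suppose now that $\bar\varphi$ does not depend on $x$. Then we can take $\sigma=0$. Also $H(t,x_0+\xi,1,p_0)\ge\pi\cdot F(t,x_0+\xi,u_0)$, with equality at $\xi=0$. Thus (2) becomes $\dot p_0=-\pi\,\partial_xF(t,x_0,u_0)$. The sum of the last two terms of (11) is then $O(\delta^2+\delta\|u-u_0\|_{L^1})$. Lemma 3.3(b) and (10) give (4) with exponent $2$. □

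*Proof that* (a) *implies* (c) *for a nondegenerate extremal.* For $(a,b)$ near $(\xi_0,\xi_1)$, the equation $x(1;a,q)=b$ has a unique solution $q(a,b)$ near $q_0$, and it is smooth. Let $V(a,b)$ be the cost of this extremal. By (3), $\partial_aV=-p(0)$ and $\partial_bV=p(1)$.

Choose a symmetric $Q$ for which $Q+\partial_a^2V(\xi_0,\xi_1)$ is positive definite. We verify (c) for this $Q$ at an arbitrary $t\in T$. Take a partition which contains $t$ and is so fine that the chain $\bar y$ of $(x_0,u_0)$ is a local minimizer.

**Step 1: the multiplier is unique.** Let $(\pi_i)$ be the given solution of (9) for $\bar y$. Let $(\pi_i')$ be another, with $\pi_0'=(-\lambda',q')$ and $\lambda'\ge0$. For $c\ge0$, the point $\bar y_{i+1}$ maximizes the nonzero covector $\pi_{i+1}+c\pi_{i+1}'$ on $\mathcal K_i(\bar y_i)$. The function

$$G_i(\cdot,\pi_{i+1})+c\,G_i(\cdot,\pi'_{i+1})-G_i(\cdot,\pi_{i+1}+c\pi'_{i+1})$$

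is nonnegative and vanishes at $\bar y_i$, so its gradient vanishes there. Hence $(\pi_i+c\pi_i')$ also solves (9), and

$$x\Big(1;\xi_0,\frac{q_0+cq'}{1+c\lambda'}\Big)=\xi_1\qquad(c\ge0).$$

Differentiating at $c=0$ and using nondegeneracy gives $q'=\lambda'q_0$. In particular $\lambda'>0$.

**Step 2: nearby chains with end-points $(a,b)$ cost at least $V(a,b)$.** Consider chains tending to $\bar y$, each a local minimizer for its own end-points $(a,b)$. By Lemma 4.3 they belong to extremals with $\lambda\geq0$. By Step 1 and the continuity of the flow, every limit of their unit initial covectors is a positive multiple of $(-1,q_0)$. Eventually, therefore, each is the chain of the normal extremal with $p(0)=q(a,b)$.

In particular, $\bar y$ is the only minimizer with end-points $(\xi_0,\xi_1)$ in some compact neighborhood $\mathcal V$ of $\bar y$. For nearby $(a,b)$, the set $\mathcal V$ contains a chain with these end-points and cost $V(a,b)$, so it contains a minimizer with these end-points. By compactness, such minimizers tend to $\bar y$ as $(a,b)\to(\xi_0,\xi_1)$. They are thus interior to $\mathcal V$, and by the preceding paragraph their cost is $V(a,b)$.

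**Step 3: a crossing argument.** The idea of this step is that of Mather's graph theorem [15]. Let $\psi_0$ be defined as above with the present $Q$. For $b$ near $\xi_1$, put

$$S_1(b):=\min_a\{\psi_0(a)+V(a,b)\},$$

where $a$ ranges over a small ball about $\xi_0$. The function minimized is uniformly convex in $a$, so $S_1$ is smooth. By Step 2, every chain near $\bar y$, with end-points $(a,b)$, satisfies

$$\psi_0(a)+y_k^0-S_1(b)\ge0. \tag{12}$$

For $a$ near $\xi_0$, consider the normal extremal starting at $(a,\nabla\psi_0(a))$. Its initial point is a critical point of $\psi_0+V(\cdot,x(1))$. Hence it gives equality in (12), and $p(1)=\nabla S_1(x(1))$. Denote its state and adjoint at time $t$ by $x_a,p_a$, and its covectors at the nodes by $\pi_i(a)$.

The diffeomorphisms $\Psi_i(\cdot,\pi_{i+1}(a))$ commute with translations in $y^0$. Following them backwards and forwards from a state $x$ near $x_0(t)$ produces a chain. Let $S_a^-(x)$ be $\psi_0$ at its initial point plus its cost up to time $t$. Let $S_a^+(x)$ be its remaining cost minus $S_1$ at its final point. These functions are smooth in $(a,x)$. Since $\pi_{i+1}\partial_y\Psi_i=\pi_i$ along the extremal,

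$$\nabla S_a^-(x_a)=p_a=-\nabla S_a^+(x_a),\qquad S_a^-(x_a)+S_a^+(x_a)=0.$$

Joining two such half-chains and using (12) gives $S_a^-+S_{a'}^+\ge0$ near $x_0(t)$. Taylor's formula now yields

$$\begin{aligned}0&\le(S_a^-+S_{a'}^+)(x)+(S_{a'}^-+S_a^+)(x_a)\\&\le(p_a-p_{a'})\cdot(x-x_a)+C\big(|x-x_a|^2+|x_a-x_{a'}|^2\big).\end{aligned}$$

The choice $x=x_a-(p_a-p_{a'})/(2C)$ gives $|p_a-p_{a'}|\le2C|x_a-x_{a'}|$. Thus the kernel of $\partial_ax_a$ is contained in that of $\partial_ap_a$. The map $a\mapsto(x_a,p_a)$ is an immersion, because the flow consists of diffeomorphisms. Hence $\partial_ax_a$ is invertible at $\xi_0$, and this is the matrix in (c). □

## 6. Proof of Theorem 2.4

Compactness of $\mathcal R$ follows from that of the set of chains. By Lemma 4.2, each $\mathcal K_i(y)$ is either a convex body with nonempty interior or a single point reached by a single process. Indeed, if it lies in a hyperplane, then all its points maximize the normal covector.

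Suppose that more than one process starts at $\xi_0$. Then every chain from $\xi_0$ has a step at which $\mathcal K_i(y_i)$ is a convex body. Take the last such step. Approximate $y_{i+1}$ by interior points of $\mathcal K_i(y_i)$, and transport them by the diffeomorphisms $\Psi_l(\cdot,\pi)$, $l>i$, with any fixed $\pi\ne0$. Projecting to $\mathbf R^n$ shows that $x_k$ is a limit of interior points of $\mathcal R$.

**The exceptional set.** Let $Z_0$ be the set of final states of the extremals from $\xi_0$ with $\lambda=0$ and $|p(0)|=1$. It is a smooth image of the $(n-1)$-sphere. Put $\mathcal E(q):=x(1;\xi_0,q)$, and let $Z_1$ be the set of critical values of $\mathcal E$.

By the Sard–Federer theorem [9, 3.4.3], the critical values of a $C^k$ map $\mathbf R^n\to\mathbf R^n$ have zero Hausdorff measure of dimension $n-1+1/k$. Since $\mathcal E$ is $C^\infty$, we have $\dim Z_1\le n-1$.

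By homogeneity and continuity of the flow, $\operatorname{dist}(\mathcal E(q),Z_0)\to0$ as $|q|\to\infty$. Thus $\mathcal E$ is proper over $\mathbf R^n\setminus Z_0$, and $Z_0\cup Z_1$ is closed. Near a point of its complement, the solutions of $\mathcal E(q)=b$ form finitely many distinct smooth branches, possibly none. Denote their costs by $V_i(b)$.

By (3), $\nabla V_i(b)$ is the final adjoint of the $i$th branch. These gradients are distinct because the flow is injective. Each set $\{V_i=V_l\}$, $i\ne l$, is therefore empty or a smooth hypersurface. Let $Z$ be the union of $Z_0$, $Z_1$ and these hypersurfaces. It is closed and has dimension at most $n-1$.

**Parts (i) and (ii).** Let $\xi_1\in\mathcal R\setminus Z$. By Theorem 2.2, minimizers exist and are extremals with $\lambda\geq0$. Since $\xi_1\notin Z_0\cup Z_1$, they can be taken normal and are nondegenerate. The branches have distinct costs, so the minimizer is unique and the minimum value coincides near $\xi_1$ with one $V_i$. This proves (ii) and the openness of $\mathcal R\setminus Z$.

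Theorem 2.3 gives the Jacobi condition, and gives (4) for $\|x-x_0\|<\theta_1$. For any partition of mesh at most $\tau$, the chains of a minimizing sequence converge to the chain of $(x_0,u_0)$, by compactness and uniqueness. Taking the partition fine, we see that the sequence eventually satisfies $\|x-x_0\|<\theta_1$. Hence $I(x,u)-I(x_0,u_0)$ has a positive lower bound on the remaining admissible processes. Since $\|x-x_0\|$ and $\|u-u_0\|_{L^1}$ are bounded, (4) holds globally with a smaller $\theta_2$.

**Part (iii).** Let $\Sigma$ be the closed set of times having no neighborhood on which $u_0$ is a.e. constant. Since $U$ is finite, every representative of $u_0$ is discontinuous at each point of $\Sigma$. Suppose that $\dim\Sigma<\gamma<1$, and let $z_0=(y,\pi)$ be the optimal extremal.

On an interval $J$ where $u_0\equiv c$, put

$$R(b):=\int_J\max_{u\in U(t,x_0(t))}\big\{\pi\cdot[F(t,x_0,u)-F(t,x_0,c)]+b\,|\pi|\,|u-c|^2\big\}\,dt.$$

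By Lemma 3.2 with $v=b(-2c,1)$, this function is smooth near zero. It vanishes for $b\le0$, so $R(b)=o(b^2)$. Since $U$ is finite, for small constant vectors $q$ we have

$$0\le\int_J\{H(t,y,\pi+q)-H(t,y,\pi)-q\cdot F(t,x_0,c)\}\,dt\le R(C|q|)=o(|q|^2).$$

Thus $\Lambda^{\pi\pi}(z_0)$ is locally constant off $\Sigma$. It is $\gamma$-Hölder, and $\Sigma$ has zero $\gamma$-dimensional Hausdorff measure. Therefore $\Lambda^{\pi\pi}(z_0)\equiv0$.

Differentiate (7) with respect to $p(0)$. The resulting $\frac12$-Hölder variation $(\delta y,\delta\pi)$ has $\delta y(0)=0$ and satisfies

$$\delta y(s')-\delta y(s)=\lim_{j\to\infty}\int_s^{s'}\{\partial_y\partial_\pi H_j(t,z_0)\,\delta y+\partial_\pi^2H_j(t,z_0)\,\delta\pi\}\,dt.$$

We have $\Lambda_j^{\pi\pi}(z_0)\to0$ in $C^{3/4}$. The second term therefore contributes zero, by Young's inequality [20],

$$\Big|\int g\,dh\Big|\le C\|g\|_{C^{1/2}}\|h\|_{C^{3/4}}.$$

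By Lemma 3.2, on an interval $J$ the first term has $C^{1/2}$ norm at most $C|J|^{1/4}\|\delta y\|_{C^{1/2}(J)}$. Applying this on successive short intervals gives $\delta y\equiv0$. This contradicts nondegeneracy, so $\dim\Sigma=1$. □

## 7. Conclusions

Every problem satisfying (H1) and (H2), once a small nonzero multiple of the single function (1) is added to its data, has a smooth extremal flow and is exactly equivalent to a finite-dimensional problem. For almost every reachable end-point, its minimizer is unique and satisfies a sufficient condition of Jacobi type. This requires no rank condition and no assumption on the continuity of the control or the structure of the active set.

All results concern the perturbed problem. The constants depend on $\epsilon$, and nothing is claimed about the limit $\epsilon\to0$. Pure state constraints, unbounded control sets and mixed equality constraints are not covered. In particular, equalities do not have the sign property (5), and we do not know whether Lemma 3.1 extends to them.
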